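# Learning Linear-Quadratic Regulators with the Fewest Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many deterministic linear policies it takes to learn a linear-quadratic regulator with $d$ states and $k$ inputs. With $m=1+\lceil k/d\rceil$ policy switches, which is two when $k\le d$, an efficient algorithm attains the optimal regret $\tilde O(k\sqrt{dT})$. With one switch fewer, the regret is linear. The same number governs the semidefinite program of the regulator: every feasible point is an exact mixture of $m$ stable deterministic linear policies. This yields $\tilde O(\sqrt T)$ regret for any convex Lipschitz function of the empirical state-action covariance, with $O(m\log\log T)$ switches.

## 1 Introduction

A known linear system with quadratic costs is best controlled by a very simple rule: multiply the state by a fixed matrix. Such a rule is easy to inspect before deployment, and it feeds no artificial noise into the actuators. When the dynamics are unknown, the rule must be revised as data arrive. The learner is then judged by its regret against the optimal steady-state cost (Abbasi-Yadkori and Szepesvári, 2011).

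Cohen, Koren and Mansour (2019), henceforth CKM, obtained $\tilde O(\sqrt T)$ regret in polynomial time by relaxing a semidefinite program (SDP). That program ranges over the steady states of all controllers, including randomized ones, yet its optimal solutions turn out to be deterministic linear policies. After a warm-up with injected noise, their algorithm plays $O((d+k)\log T)$ such policies. Simchowitz and Foster (2020) later found the optimal rate $\tilde\Theta(k\sqrt{dT})$, using an algorithm that injects noise throughout.

This paper asks *how many deterministic linear policies are really needed*. The question has two forms: how many it takes to learn, and how many it takes to realize an arbitrary point of the SDP. Both answers are governed by
$$m=1+\lceil k/d\rceil .$$

For learning with a known horizon, $m$ switches give the optimal regret, while $m-1$ switches give linear regret on every open set of systems. If regret $\tilde O(t^\alpha)$ is required at all times $t\le T$, with $1/2<\alpha<1$, the optimal number of switches is
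$$(1+o(1))\,\frac{m\log\log T}{\log(\alpha/(1-\alpha))}.$$
For $\alpha=1/2$ it is $\Theta(m\log T/\log\log T)$.

For the SDP, every feasible point is a mixture of $m$ stable deterministic linear policies, with any prescribed weights. So when $k\le d$, one coin toss between two gain matrices reproduces all the long-run quadratic costs of any controller with bounded second moments. This holds although the feasible set has dimension $dk+k(k+1)/2$. The policies are found by a single auxiliary SDP, which makes the lag-one autocorrelations of two parts of the mixture as different as possible. We use this splitting to learn with general convex objectives, whose optimal stationary policies may be randomized.

### 1.1 Related work

The optimistic method of Abeille and Lazaric (2020) and the randomized-estimate method of Faradonbeh et al. (2020) also play linear policies, with logarithmically many updates. Bartos et al. (2026) give a recent optimistic variant. If noise may be injected, exploring once and then committing gives $\tilde O(\sqrt T)$ regret (Mania et al., 2019), and our first algorithm builds on that idea. To our knowledge, neither the optimal regret with a bounded number of linear policies nor a lower bound on the number of switches was known.

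It is classical that switching among $1+\lceil k/d\rceil$ regulators makes a system identifiable in closed loop (Söderström et al., 1976). The conflict between identification and optimal control goes back to Polderman (1986). Our lower bounds show that no adaptive learner can avoid this count, and that it must be paid again at every time scale. The second of them uses the perturbation directions of Simchowitz and Foster (2020).

In finite Markov decision processes, randomized policies can also be split into deterministic ones, but the number of pieces grows with the amount of randomization (Feinberg and Rothblum, 2012). For $d=1$ and equal weights, our splitting theorem is the rank-one decomposition of Sturm and Zhang (2003). A noiseless analogue over the complex numbers underlies Rantzer's (1996) proof of the KYP lemma.

Convex functions of average outcomes were studied for bandits by Agrawal and Devanur (2014). Our schedule of $\log\log T$ phases comes from Cesa-Bianchi et al. (2013), and the log-determinant design from Kiefer and Wolfowitz (1960). Qiao et al. (2022) use such a schedule in tabular problems. Hutchinson et al. (2026) use an optimistic SDP for constrained LQR and guarantee safety during learning, which we do not address.

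## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $M\bullet N=\operatorname{Tr}(M^\top N)$. We set $n=d+k$, so that $m=\lceil n/d\rceil$. The *graph* of $K\in\mathbb R^{k\times d}$ is the column space of $\binom IK$.

### 2.1 Problem Setting and Background

**Linear-Quadratic Control.** Let $z_t=\binom{x_t}{u_t}\in\mathbb R^n$ and $\Theta_\star=(A_\star\ B_\star)$. The dynamics and costs are
$$x_{t+1}=\Theta_\star z_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
with $x_1=0$ and independent $w_t\sim\mathcal N(0,I)$. A *policy* is a matrix $K$, acting by $u=Kx$. It is *stable* for $\Theta=(A\ B)$ if $A+BK$ has spectral radius below one.

A stabilizable system has an optimal policy $K=K^\star(\Theta)$ and a cost-to-go matrix $P\succ0$. With $L=A+BK$, they satisfy
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0. \tag{1}$$
The matrix $P$ lies below the cost-to-go matrix of every stable policy. By the implicit function theorem, $K$ and $P$ are real-analytic on the open set of stabilizable systems.

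For $\Theta_\star$ we write $K_\star$, $P_\star$ and $J^\star=\operatorname{Tr}P_\star$.

**Problem definition.** After seeing $x_t$, a *learner* chooses a policy $K_t$, using the history and a private random seed, and plays $u_t=K_tx_t$. Its regret and its number of switches are
$$R_T=\sum_{t=1}^T(c_t-J^\star),\qquad S_T=\#\{2\le t\le T:K_t\ne K_{t-1}\}.$$
Any action can be written as $K_tx_t$ when $x_t\neq0$. Noise injection is therefore a special case, in which the learner switches in every round.

Completing the square in (1) and summing gives
$$R_T=G_T+M_T-x_{T+1}^\top P_\star x_{T+1}, \tag{2}$$
where
$$G_T=\sum_{t\le T}(u_t-K_\star x_t)^\top(R+B_\star^\top P_\star B_\star)(u_t-K_\star x_t),$$
$$M_T=\sum_{t\le T}\big(2w_t^\top P_\star\Theta_\star z_t+w_t^\top P_\star w_t-J^\star\big).$$

**Our assumptions.** We use the setting of CKM, rescaled so that the noise variance and the lower bound on the costs equal one.

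1. The costs are known and satisfy $I\preceq Q,R\preceq\bar cI$. Also, $\|\Theta_\star\|\le\vartheta$ for a known $\vartheta\ge1$.
2. The learner is given a policy $K_0$ that is known to be $(\kappa_0,\gamma_0)$-strongly stable (Section 2.3).

The letter $C$ denotes a polynomial in $\bar c,\vartheta,\kappa_0,1/\gamma_0$ that may change from line to line. It does not depend on the dimensions. We write $\mathrm{poly}$ when the polynomial may also involve $n$, $\log(2T/\delta)$ and the bound $\nu$ of Section 3.3. Like CKM, we regard solving a convex program as an efficient step and take its solution to be exact.

### 2.2 SDP Formulation of LQR

Let $\mathcal L_\Theta(\Sigma)=\Sigma_{xx}-\Theta\Sigma\Theta^\top$. For noise covariance $W\succ0$, the SDP of Cohen et al. (2018) has the feasible set
$$\mathcal S(\Theta,W)=\{\Sigma\succeq0:\ \mathcal L_\Theta(\Sigma)=W\}.$$
A stable policy $K$, with $L=A+BK$, has the steady state
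$$\mathcal E_{\Theta,W}(K)=\tbinom IK\Big(\sum_{t\ge0}L^tW(L^\top)^t\Big)\tbinom IK^\top\in\mathcal S(\Theta,W).$$
This expression is linear and monotone in $W$. We omit the subscripts when $\Theta=\Theta_\star$ and $W=I$.

If $\Sigma=\binom IKX\binom IK^\top$, then $\mathcal L_\Theta(\Sigma)=X-LXL^\top$. Hence $X\succ0$ and $\mathcal L_\Theta(\Sigma)\succ0$ together imply that $K$ is stable. Moreover, for $\Sigma$ of this form with $K$ stable,
$$\|\mathcal L(\Sigma)-NI\|\le e\quad\Longrightarrow\quad (N-e)\,\mathcal E(K)\preceq\Sigma\preceq(N+e)\,\mathcal E(K). \tag{3}$$

### 2.3 Strong Stability

Following Cohen et al. (2018), a policy $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and $A_\star+B_\star K=H\Lambda H^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. We use three immediate facts.

- **(S1)** Such a policy satisfies $\|(A_\star+B_\star K)^t\|\le\kappa(1-\gamma)^t$.
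- **(S2)** Every policy within distance $\gamma/(2\kappa\vartheta)$ of it is $(2\kappa,\gamma/2)$-strongly stable.
- **(S3)** Let $L=A_\star+B_\star K$ and $\|K\|\le\kappa$. If $I\preceq X\preceq\kappa^2I$ and either $LXL^\top\preceq X-I$ or $L^\top XL\preceq X-I$, then $K$ is $(\kappa,1/(2\kappa^2))$-strongly stable. To see this, take $H=X^{\pm1/2}$.

From now on, fix
$$\kappa^2=2\bar c\kappa_0^4/\gamma_0,\qquad\gamma=1/(2\kappa^2),\qquad\eta=\gamma/(6\kappa\vartheta).$$
By (S1), both $\mathcal E(K_0)$ and the cost-to-go matrix of $K_0$ have norm at most $\kappa^2$. Thus $K_\star^\top K_\star\preceq P_\star\preceq\kappa^2I$, and both $K_0$ and $K_\star$ are $(\kappa,\gamma)$-strongly stable.

## 3 Efficient Algorithms with Few Switches

Both of our algorithms work in phases of $m$ policies each. If a step is ever undefined, because an estimate is unstabilizable or a set is empty, the algorithm keeps its current policy. With high probability this does not happen.

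### 3.1 Estimating parameters

Let $V_{a:b}=I+\sum_{t=a}^bz_tz_t^\top$. After round $b$ we use the ridge estimate
$$\hat\Theta=\Big(\sum_{t\le b}x_{t+1}z_t^\top\Big)V_{1:b}^{-1}.$$

### 3.2 Exploring with $m$ policies

Since $md-d\ge k$, there is a $k\times md$ matrix $(D_1\cdots D_m)$ whose rows are orthonormal and orthogonal to the rows of $(I\cdots I)$. Its $k\times d$ blocks satisfy
$$\sum_iD_i=0,\qquad\sum_iD_iD_i^\top=I,\qquad\|D_i\|\le1. \tag{4}$$

> **Algorithm 1.** Input: lengths $T_j\ge N_j$. Set $\hat K_1=K_0$. For $j=1,2,\dots$:
>
> 1. Play $\hat K_j$ for $T_j$ rounds.
> 2. For $i=2,\dots,m$, play $\hat K_j+\eta(D_i-D_1)$ for $N_j$ rounds.
> 3. Compute $\hat\Theta$ and set $\hat K_{j+1}=K^\star(\hat\Theta)$.

### 3.3 Computing policies by splitting an SDP solution

Let $f$ be a known convex function on symmetric matrices. We assume that it is 1-Lipschitz in the operator norm and has efficiently computable values and subgradients. We also assume that its minimum $f^\star$ over $\mathcal S(\Theta_\star,I)$ is attained at some $\Sigma^\star$ with $\operatorname{Tr}\Sigma^\star\le\nu$, where $\nu$ is known. The regret is now
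$$R_T^f=T\Big(f\Big(\frac1T\sum_{t\le T}z_tz_t^\top\Big)-f^\star\Big).$$
A linear $f$ recovers the usual regret up to scaling. Other examples are the distance to a target covariance and the largest violation among any number of quadratic constraints, definite or not.

Put $\bar N=\lfloor T/m\rfloor$ and $j_*=\lceil\log_2\log_2T\rceil$, and let
$$N_j=\Big\lfloor\frac{\bar N^{1-2^{-j-1}}}{2j_*}\Big\rfloor\quad(0\le j<j_*),\qquad N_{j_*}=\bar N-\sum_{j<j_*}N_j .$$
Let $\rho=2\nu+4\kappa^2$ and $\epsilon_j=\chi/\sqrt{N_{j-1}}$, where $\chi=\mathrm{poly}$ is specified in Appendix B.3.

> **Algorithm 2.** Play $K_0+\eta(D_i-D_1)$ for $N_0$ rounds, for each $i=1,\dots,m$. Set $\mathcal C_0=\{\Sigma\succeq0:\operatorname{Tr}\Sigma\le\nu\}$. For $j=1,\dots,j_*$:
>
> 1. Compute $\hat\Theta$ and let $\mathcal R_j=\{\Sigma\in\mathcal C_{j-1}:\|\mathcal L_{\hat\Theta}(\Sigma)-I\|\le\epsilon_j\}$.
> 2. Let $\mathcal C_j=\{\Sigma\in\mathcal R_j:f(\Sigma)\le\min_{\mathcal R_j}f+\rho\epsilon_j\}$.
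> 3. Let $\bar\Sigma_j$ maximize $\log\det(\Sigma+I/T)$ over $\mathcal C_j$.
> 4. With $\hat W=\mathcal L_{\hat\Theta}(\bar\Sigma_j)$, find policies such that $\bar\Sigma_j=\frac1m\sum_{i=1}^m\mathcal E_{\hat\Theta,\hat W}(K^{(i)})$.
> 5. Play each $K^{(i)}$ for $N_j$ rounds.
>
> Keep the last policy for the remaining rounds, of which there are fewer than $m$.

Steps 2 and 3 are convex programs. Section 5 shows that step 4 is always possible and takes one SDP.

## 4 Overview of Analysis

Our first two theorems settle the number of switches for quadratic costs.

**Theorem 1.** *Let $\delta\in(0,1)$. With suitable lengths, Algorithm 1 achieves each of the following with probability at least $1-\delta$.*

*(a) For a known horizon $T\ge\mathrm{poly}$,*
$$S_T\le m\qquad\text{and}\qquad R_T\le Ck\sqrt{dT\log(T/\delta)}.$$

*(b) For $\alpha\in(1/2,1)$ and $q=\alpha/(1-\alpha)$, simultaneously for all $T\geq 3$,*
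$$S_T\le m\Big(2+\frac{\log\log_2T}{\log q}\Big)\qquad\text{and}\qquad R_T\le\mathrm{poly}\cdot T^\alpha.$$

*(c) Simultaneously for all $T\geq 3$, $S_T=O(m\log T/\log\log T)$ and $R_T\le\mathrm{poly}\cdot\sqrt T$.*

**Theorem 2.** *Let $\mathcal B$ be any nonempty open set of stabilizable systems, and let $\delta\in(0,1)$. The learner may know $\mathcal B$ and $T$.*

*(a) There is $c>0$ such that, for all large $T$ and every learner, some $\Theta_\star\in\mathcal B$ has the following property. With probability at least $1-\delta$, either $S_T\ge m$ or $R_T\ge cT$.*

*(b) Fix $\alpha\in[1/2,1)$ and $b\ge0$, and let $q=\alpha/(1-\alpha)$. For all large $T$ and every learner, some $\Theta_\star\in\mathcal B$ has the following property. With probability at least $1-\delta$, if $R_t\le t^\alpha\log^bT$ for all $t\le T$, then*
$$S_T\ge(1-o(1))\frac{m\log\log T}{\log q}\quad(\alpha>\tfrac12),\qquad S_T\ge c_b\frac{m\log T}{\log\log T}\quad(\alpha=\tfrac12).$$
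*Here $c_b>0$ depends only on $b$, and the $o(1)$ term does not depend on the learner.*

**Remark.** The regret in Theorem 1(a) matches, up to logarithms, the $\tilde\Omega(k\sqrt{dT})$ lower bound that Simchowitz and Foster (2020) prove for unrestricted algorithms. The set $\mathcal B$ in Theorem 2 may be arbitrarily small, so an initial estimate of any fixed accuracy does not save a switch.

The next theorem describes the feasible set of the SDP.

**Theorem 3 (splitting).** *Let $\Theta$ be any system, let $W\succ0$, and let $\Sigma\in\mathcal S(\Theta,W)$. Let $p_1,\dots,p_r>0$ sum to one. There are stable policies $K^{(1)},\dots,K^{(r)}$ with*
$$\Sigma=\sum_{i=1}^rp_i\,\mathcal E_{\Theta,W}(K^{(i)})$$
*if and only if $r\ge\operatorname{rank}(\Sigma)/d$. In particular, $r=m$ always suffices. The policies can be computed with one SDP and matrix factorizations.*

Adding independent Gaussian noise to the actions of a stable policy gives a feasible $\Sigma$ of rank $n$. So the number $m$ cannot be lowered for any stabilizable system.

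**Corollary 4.** *Consider any causal controller, possibly nonlinear and randomized, with $\sup_t\mathbb E\|z_t\|^2<\infty$. Every limit point of $\frac1T\sum_{t\le T}\mathbb E[z_tz_t^\top]$ is the average of the steady states of $m$ stable policies.*

*Proof.* Applying $\mathcal L$ to this average gives $I-\frac1T\mathbb E[x_{T+1}x_{T+1}^\top]$, which tends to $I$. Every limit point is therefore feasible. ∎

**Theorem 5.** *For $T\ge\mathrm{poly}$, Algorithm 2 makes fewer than $m(\lceil\log_2\log_2T\rceil+1)$ switches. With probability at least $1-\delta$ it has $R_T^f\le\mathrm{poly}\cdot\sqrt T$.*

At least $m$ policies are needed here even when the dynamics are known. Indeed, let $f$ be the distance to a full-rank feasible point, and note that fewer than $m$ policies produce a singular empirical covariance. We do not know whether the factor $\log\log T$ is necessary.

The rest of this section derives Theorems 1 and 5 from four lemmas, which are proved in the appendices. Theorem 3 is proved in Section 5 and Theorem 2 in Section 6.

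### 4.1 Parameter estimation

Let $Z_b=db+\sum_{t\le b}\|z_t\|^2$ and $\ell_b=\log(2Z_b/\delta)$.

**Lemma 6.** *There is an absolute constant $c_0$ such that, for every learner, with probability at least $1-\delta$ the following hold for all $1\le a\le b$:*

1. $\big\|\sum_{t=a}^b(w_tw_t^\top-I)\big\|\le c_0d\sqrt{b-a+1}\,\log(2b/\delta)$;
2. $\big\|\big(\sum_{t=a}^bw_tz_t^\top\big) V_{a:b}^{-1/2}\big\|^2\le c_0n\ell_b$;
3. $|M_b|\le c_0\vartheta\|P_\star\|\big(\sqrt{Z_b\ell_b}+\ell_b\big)$.

We call this the *good event*. Since $(\hat\Theta-\Theta_\star)V_{1:b}=\sum_{t\le b}w_tz_t^\top-\Theta_\star$, it implies
$$\big\|(\hat\Theta-\Theta_\star)V_{1:b}^{1/2}\big\|^2\le2c_0n\ell_b+2\vartheta^2. \tag{5}$$

### 4.2 Boundedness of states

Our algorithms keep each policy for a long time. A standard dwell-time argument can therefore take the place of sequential strong stability.

**Lemma 7.** *Assume the good event. Suppose that all policies played through round $b$ are $(\kappa',\gamma')$-strongly stable, and that none is replaced after fewer than $\log(2\kappa')/\gamma'$ rounds. Then there is $\xi$, polynomial in $n,\vartheta,\kappa',1/\gamma'$ and $\log(2b/\delta)$, such that $\|z_t\|\le\xi$ for all $t\le b$. Moreover, if $K$ is played in the $N$ rounds $a,\dots,b$, then*
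$$(N-\xi\sqrt N)\,\mathcal E(K)\preceq\sum_{t=a}^bz_tz_t^\top\preceq(N+\xi\sqrt N)\,\mathcal E(K).$$

### 4.3 Regret analysis for quadratic costs

**Lemma 8.** *Suppose that, whenever $T_j<\infty$, we have $T_{j+1}\ge2T_j$ and $N_j\ge\mathrm{poly}$, where the polynomial is evaluated at $T=T_j$. On the good event, every policy played by Algorithm 1 is $(2\kappa,\gamma/2)$-strongly stable. If phase $j$ ends at round $b$, then*
$$V_{1:b}\succeq\frac{N_j}CI,\qquad\|\hat K_{j+1}-K_\star\|^2\le\frac{Cn\log(T_j/\delta)}{N_j}.$$

*Proof of Theorem 1.* Work on the good event. By (2), $R_T\le G_T+M_T$. The matrix $K-K_\star$ has rank at most $\min\{d,k\}$. So by Lemma 7, playing $K$ for $N$ rounds adds at most
$$C\min\{d,k\}\,\|K-K_\star\|^2\,(N+\xi\sqrt N) \tag{6}$$
to $G_T$. Every policy played satisfies $\|K-K_\star\|\le C$.

(a) Take $T_1=N_1=\lceil\sqrt{dT\log(T/\delta)}\rceil$ and $T_2=\infty$. The algorithm plays $m+1$ policies. For $T\ge\mathrm{poly}$, each is played for at least $\xi^2$ rounds. Then (6) and Lemma 8 give
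$$G_T\le C\min\{d,k\}\Big(mN_1+\frac{nT\log(T/\delta)}{N_1}\Big)\le Ck\sqrt{dT\log(T/\delta)},$$
using $n\le md$ and $m\min\{d,k\}\le3k$. Lemma 7 also gives $Z_T\le CdT$, and so $M_T\le C\sqrt{dT\log(T/\delta)}$.

In (b) and (c), let $T_1\geq 8$ be a sufficiently large polynomial in the problem parameters and $\log(2/\delta)$. We will have $N_j\ge\sqrt{T_j}$, so Lemma 8 applies to every phase. Also $M_T\le\mathrm{poly}\cdot\sqrt T$, and the first phase adds at most $\mathrm{poly}$ to $G_T$.

(b) Take $N_j=\lceil T_j^\alpha\rceil$ and $T_{j+1}=\lceil2T_j^q\rceil$. Then $T_{j+1}^{1-\alpha}\le3N_j$.

By round $T$, the policy $\hat K_{j+1}$ has been played for some $N\le\min\{T,T_{j+1}\}$ rounds. It contributes at most $\mathrm{poly}\cdot N/N_j\le\mathrm{poly}\cdot T^\alpha$. Step 2 of phase $j$ is reached only if $T_j\le T$, so it too contributes at most $\mathrm{poly}\cdot T^\alpha$. Since $\log_2T_j\ge q^{j-1}$, at most $2+\log\log_2T/\log q$ phases have begun. This gives both bounds.

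(c) Take $N_j=\lceil\sqrt{T_j}\rceil$ and $T_{j+1}=\lceil T_j\log T_j\rceil$. The same argument applies, with $N/N_j\le\sqrt{2T\log T}$ and $O(\log T/\log\log T)$ phases. ∎

### 4.4 Regret analysis for convex objectives

**Lemma 9.** *Let $T\ge\mathrm{poly}$ and assume the good event. In every phase $j\ge1$ of Algorithm 2, the policies $K^{(i)}$ are $(\sqrt{2m\nu},1/(4m\nu))$-strongly stable, and*
$$f(\bar\Sigma_j)\le f^\star+\rho\epsilon_j,\qquad\Big\|\frac1m\sum_i\mathcal E(K^{(i)})-\bar\Sigma_j\Big\|\le4m^2\nu\epsilon_j.$$

*Proof of Theorem 5.* The count of switches is immediate. The schedule satisfies $N_0\le\sqrt T$ and $N_j/\sqrt{N_{j-1}}=O(\sqrt{j_*T})$ for all $j\ge1$. For $j=j_*$ this uses $\bar N^{2^{-j_*}}\le2$. Hence $N_j\epsilon_j\le\mathrm{poly}\cdot\sqrt T$.

Let $T_0\le m(N_0+1)$ be the number of rounds outside phases $1,\dots,j_*$, and set
$$\tilde\Sigma=\frac1T\Big(T_0\Sigma^\star+\sum_{j\ge1}mN_j\bar\Sigma_j\Big).$$
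Convexity and Lemma 9 give
$$T\big(f(\tilde\Sigma)-f^\star\big)\le\sum_{j\geq 1}mN_j\rho\epsilon_j\le\mathrm{poly}\cdot\sqrt T.$$
Lemmas 7 and 9 give
$$\Big\|\sum_{t\le T}z_tz_t^\top-T\tilde\Sigma\Big\|\le\mathrm{poly}\cdot\Big(T_0+\sum_{j\ge1}\big(\sqrt{N_j}+N_j\epsilon_j\big)\Big)\le\mathrm{poly}\cdot\sqrt T.$$
The Lipschitz property of $f$ completes the proof. ∎

## 5 The Splitting SDP

A randomized policy $u=Kx+\text{noise}$ suggests the pair of policies $K\pm D$. In general this pair does not reproduce its steady state. The two policies induce different state covariances, and they need not even be stable. We instead split the covariance matrix directly.

For a symmetric $2d\times2d$ matrix $\Gamma$ with $d\times d$ blocks, write $\mathcal D(\Gamma)=\Gamma_{11}-\Gamma_{22}$. Then
$$\mathcal L_\Theta(\Sigma)=\mathcal D(F\Sigma F^\top),\qquad F=\begin{pmatrix}I&0\\A&B\end{pmatrix}.$$
The matrix $F\Sigma F^\top$ is the joint second moment of the state and the conditional mean of the next state. Its off-diagonal block is the lag-one autocovariance.

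Given $\Gamma\succeq0$ and $p\in(0,1)$, consider the program
$$\text{maximize }\ \operatorname{Tr}\Gamma'_{12}\qquad\text{subject to }\ 0\preceq\Gamma'\preceq\Gamma,\quad\mathcal D(\Gamma')=p\,\mathcal D(\Gamma). \tag{7}$$
Its feasible set is compact and contains $p\Gamma$.

**Lemma 10.** *Every optimal solution of (7) satisfies $\operatorname{rank}\Gamma'\le d$ and $\operatorname{rank}(\Gamma-\Gamma')\le d$.*

*Proof.* Let $s=\operatorname{rank}\Gamma$. We may assume $s>d$. Write $\Gamma=UU^\top$ with $U\in\mathbb R^{2d\times s}$. The matrices between $0$ and $\Gamma$ are exactly $UYU^\top$ with $0\preceq Y\preceq I$.

The point $Y=pI$ is interior and satisfies the equality constraint, so that constraint has a symmetric Lagrange multiplier $P$. Thus every optimal $Y$ maximizes $(U^\top MU)\bullet Y$ over all $0\preceq Y\preceq I$, where
$$M=\begin{pmatrix}-P&I\\I&P\end{pmatrix}.$$

The eigenvalues of $M$ are $\pm\sqrt{1+\lambda^2}$, where $\lambda$ runs over the eigenvalues of $P$. So, whatever $P$ is, $M$ has $d$ positive and $d$ negative eigenvalues. The range of $U$ meets each of the two corresponding subspaces in dimension at least $s-d$. Therefore $U^\top MU$ has at least $s-d$ positive and at least $s-d$ negative eigenvalues.

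A maximizer $Y$ must vanish on the negative eigenspace of $U^\top MU$, and $I-Y$ must vanish on the positive one. Both matrices therefore have rank at most $d$. ∎

*Proof of Theorem 3.* Each steady state has rank $d$, so the condition $rd\ge\operatorname{rank}\Sigma$ is necessary.

For sufficiency, first suppose that $\Sigma$ is feasible and has rank at most $d$. Since $\Sigma_{xx}\succeq W\succ0$, the Schur complement of $\Sigma_{xx}$ vanishes. Hence $\Sigma=\binom IK\Sigma_{xx}\binom IK^\top$ for $K=\Sigma_{ux}\Sigma_{xx}^{-1}$. By Section 2.2, $K$ is stable and $\Sigma=\mathcal E_{\Theta,W}(K)$. This settles the case $r=1$.

For $r\ge2$, solve (7) with $\Gamma=F\Sigma F^\top$ and $p=p_1$, and put
$$\Gamma^{(1)}=\Gamma',\qquad\Gamma^{(i)}=\frac{p_i}{1-p_1}(\Gamma-\Gamma')\quad(i\ge2).$$
These matrices sum to $\Gamma$ and satisfy $\mathcal D(\Gamma^{(i)})=p_iW$. By Lemma 10, $\Gamma^{(i)}=E_iE_i^\top$ for some $E_i\in\mathbb R^{2d\times d}$.

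It remains to lift this decomposition from $\Gamma$ to $\Sigma$. Since $\operatorname{rank}\Sigma\le rd$, we can write $\Sigma=UU^\top$ with $U\in\mathbb R^{n\times rd}$. The matrices $FU$ and $E=(E_1\cdots E_r)$ have the same size, and $(FU)(FU)^\top=EE^\top$. Hence $FUO=E$ for some orthogonal matrix $O$.

Cut $UO$ into blocks $U_1,\dots,U_r$ of $d$ columns each. Then
$$\Sigma=\sum_iU_iU_i^\top,\qquad\mathcal L_\Theta(U_iU_i^\top)=\mathcal D(E_iE_i^\top)=p_iW.$$
Each $U_iU_i^\top/p_i$ is feasible and has rank at most $d$, so it is the steady state of a stable policy. ∎

## 6 Lower Bounds on the Number of Switches

The graphs of $m-1$ policies span at most $(m-1)d<n$ dimensions. Some unit vector $v=\binom{v_x}{v_u}$ is orthogonal to all of them, and playing these policies reveals nothing about $\Theta_\star v$. The learner can influence which $v$ is missed. We first show that no choice is harmless.

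**Lemma 11.** *If $K^\star(\Theta)\ne0$ and $v\ne0$, then the map $h\mapsto K^\star(\Theta+hv^\top)$ is not constant on any neighborhood of $0\in\mathbb R^d$.*

*Proof.* Let $K,P,L$ be as in (1), and suppose the map is constant near $0$. Put
$$a=v_x+K^\top v_u,\qquad L_h=L+ha^\top,\qquad B_h=B+hv_u^\top.$$
The set $\mathcal H=\{h:L_h^\top PL_h\prec P\}$ is open and convex, and it contains $0$. On $\mathcal H$ the matrix $L_h$ is stable, so the solution $P_h$ of $P_h=Q+K^\top RK+L_h^\top P_hL_h$ is analytic in $h$. By (1),
$$RK+B_h^\top P_hL_h=0 \tag{8}$$
near $0$, and hence on all of $\mathcal H$.

If $a=0$, then $v_u\ne0$, $L_h=L$ and $P_h=P$. Equation (8) gives $v_uh^\top PL=0$ for all $h$. So $L=0$, and then $K=0$.

If $a\ne0$, define $h(y)=-Ly/(a^\top y)$ whenever $a^\top y\neq 0$. Then
$$L_{h(y)}=L\Big(I-\frac{ya^\top}{a^\top y}\Big),\qquad L_{h(y)}\,y=0.$$
At $y_0=P^{-1}a$, the matrix in parentheses is an orthogonal projection for the inner product defined by $P$. Hence $h(y_0)\in\mathcal H$, and so $h(y)\in\mathcal H$ for all $y$ near $y_0$. Equation (8) gives $RKy=0$ on an open set of vectors $y$, so again $K=0$. Both cases contradict the hypothesis. ∎

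### 6.1 The optimal policy cannot be guessed

By (1), $K^\star(\Theta)\ne0$ whenever $A$ is invertible and $B\ne0$. Fix such a system $\Theta_\circ\in\mathcal B$, and write $K_\circ=K^\star(\Theta_\circ)$.

Let $1=\tau_1<\tau_2<\cdots$ be the rounds in which the learner adopts a policy, with $\tau_j=\infty$ if there is no $j$-th such round. In the next lemma, $\Theta_\star$ is random, with independent standard Gaussian entries. The proof is in Appendix C.

**Lemma 12.** *There are $c_1>0$, a closed ball $\mathcal B_\circ\subset\mathcal B$ around $\Theta_\circ$, and a function $\omega(\epsilon)$ tending to $0$ with $\epsilon$, such that $\|K^\star(\Theta)-K_\circ\|\le c_1$ on $\mathcal B_\circ$ and the following holds for every learner. Let $\mathcal A_j$ be the event $\{\Theta_\star\in\mathcal B_\circ,\ \tau_j\le T\}$.*

*(a) For $j\le m$, we have $\ \mathbb P\big(\mathcal A_j,\ \|K_{\tau_j}-K_\star\|\le\epsilon\big)\le\omega(\epsilon)$.*

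*(b) Let $\mathcal V$ be the set of unit vectors $v$ with $\|v^\top\binom I{K_\circ}\|\le2c_1$, and let $\mu_j=\min_{v\in\mathcal V}v^\top V_{1:\tau_j-1}v$. For every $j$, we have $\ \mathbb P\big(\mathcal A_j,\ \mu_j\|K_{\tau_j}-K_\star\|^2\le\epsilon^2\big)\le\epsilon/c_1$.*

For the rest of this section, constants may depend on $\mathcal B_\circ,Q,R$ and the dimensions. We take $T$ large and use the good event with failure probability $1/T$.

**Lemma 13.** *Let $\Theta_\star\in\mathcal B_\circ$. Assume the good event and $Z_T\le T^2$. If $K$ is played for $N\ge\log^3T$ consecutive rounds among the first $s\le T$ rounds, then $N\|K-K_\star\|^2\le2G_s$.*

*Proof.* Call these rounds $a,\dots,a'$. Let $V=V_{a:a'-1}$ and $S=\sum_{t=a}^{a'-1}w_tz_t^\top$. Completing a square gives
$$\sum_{t=a+1}^{a'}x_tx_t^\top\succeq\sum_{t=a}^{a'-1}w_tw_t^\top-SV^{-1}S^\top-\Theta_\star\Theta_\star^\top.$$
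By Lemma 6, the right side is at least $\big(N-O(\sqrt N\log T)\big)I\succeq\frac N2I$. The claim follows because $R\succeq I$. ∎

### 6.2 Known horizon

*Proof of Theorem 2(a).* Choose $\epsilon\in(0,1)$ with $m\,\omega(\epsilon)\le\frac\delta2\,\mathbb P(\Theta_\star\in\mathcal B_\circ)$. By Lemma 12(a) and averaging, there is a fixed $\Theta_\star\in\mathcal B_\circ$ for which, with probability at least $1-\delta/2$, each of the first $m$ policies is more than $\epsilon$ away from $K_\star$. Intersect this event with the good event.

Suppose that $S_T<m$ and $R_T\le cT$, where $c=\epsilon^2/(8m)$. Then $Z_T=O(T)$, so some $t\in(T-\sqrt T,T]$ has $\|x_t\|^2=O(\sqrt T)$. Costs are nonnegative, so $R_{t-1}\le R_T+O(\sqrt T)$. Now (2) and Lemma 6 give
$$G_{t-1}\le cT+O\big(\sqrt{T\log T}\big).$$
On the other hand, some policy is played for at least $T/(2m)$ consecutive rounds before round $t$. Lemma 13 gives $G_{t-1}\ge\epsilon^2T/(4m)=2cT$. This is a contradiction for large $T$. ∎

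### 6.3 Regret at all times

*Proof of Theorem 2(b).* Write $\lambda=\log T$. We write $X\lesssim Y$ if $X\le\lambda^{e}Y$ for an exponent $e$ that depends only on $\alpha$ and $b$. For large $T$ this notation absorbs all constants.

Apply Lemma 12(b) with $\epsilon=\lambda^{-3}$ to every $j\le\lambda^2$, and average over the prior. This gives a fixed $\Theta_\star\in\mathcal B_\circ$ for which, with probability at least $1-\delta$, the good event holds and
$$\mu_j\|K_{\tau_j}-K_\star\|^2\ge\lambda^{-6}\qquad\text{whenever }j\le\lambda^2\text{ and }\tau_j\le T. \tag{9}$$
Work on this event and assume the stated regret bounds. We may assume $S_T+1\le\lambda^2$, since otherwise the conclusion holds.

*Policies played for long are accurate.* The regret bounds give $Z_t\lesssim t$ and $|M_t|\lesssim\sqrt t$. For each $s\le T'=\lfloor T/2\rfloor$, some $t\in(s,2s]$ has $\|x_t\|^2\lesssim1$. By (2), $G_s\le G_{t-1}\lesssim s^\alpha$. So by Lemma 13, a policy $K$ played for $N\ge\lambda^3$ consecutive rounds among the first $s\le T'$ satisfies
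$$\|K-K_\star\|^2\lesssim s^\alpha/N. \tag{10}$$

*Progress over $m$ switches is limited.* Let $t_j=\min\{\tau_j,T'\}$, and call the rounds $t_j,\dots,t_{j+1}-1$ *epoch $j$*. We claim that
$$t_{j+m}\lesssim t_j^{\,q}. \tag{11}$$

Put $s=t_j$ and $t=t_{j+m}$. Fix $e_0\ge4$ such that $e_0(1-\alpha)$ exceeds the exponent hidden in (10). We may assume $t>2s\lambda^{e_0}$, since otherwise (11) holds.

Let $i$ be the longest of the epochs $j,\dots,j+m-1$. Its length is at least $t/(2m)$, so (9) and (10) give $t^{1-\alpha}\lesssim\mu_i$. It remains to show $\mu_i\lesssim s^\alpha$.

We use the following observation. If a unit vector $v$ is orthogonal to the graph of $K$, then $v^\top\binom xu=v_u^\top(u-Kx)$. If also $\|K-K_\star\|\le c_1$, then $v\in\mathcal V$.

- Suppose $t_i\le2s\lambda^{e_0}$. Take $v$ orthogonal to the graph of $K_\star$. Then $\mu_i\le1+G_{t_i}\lesssim s^\alpha$.

- Suppose $t_i>2s\lambda^{e_0}$. There are at most $m-1$ epochs among $j,\dots,i-1$, so some unit vector $v$ is orthogonal to the graphs of all their policies. The longest of these epochs has length at least $t_i/(2m)$. By (10), its policy $K$ satisfies $\|K-K_\star\|^2\lesssim t_i^{\alpha-1}\le s^{\alpha-1}$. The choice of $e_0$ also gives $\|K-K_\star\|\le c_1$, so $v\in\mathcal V$. The rounds from $s$ to $t_i-1$ contribute nothing in direction $v$. Hence
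$$\mu_i\le1+\sum_{r<s}\|u_r-Kx_r\|^2\le1+2G_s+2\|K-K_\star\|^2Z_s\lesssim s^\alpha.$$

This proves (11).

*Counting switches.* By (11), $\log t_{j+m}\le q\log t_j+e_1\log\lambda$ for some $e_1=e_1(\alpha,b)$. We have $t_1=1$ and $t_{1+rm}=T'$ for $r=\lceil(S_T+1)/m\rceil$. Therefore
$$\log T'\le e_1\,(1+q+\dots+q^{r-1})\log\log T.$$
For $q>1$ this gives $r\ge(1-o(1))\log\log T/\log q$. For $q=1$ it gives $r\ge\log T'/(e_1\log\log T)$. Since $S_T\ge m(r-1)$, both bounds follow. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.
- M. Abeille and A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. *ICML*, 2020.
- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
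- M. Bartos, B. Lee, L. Treven, A. Krause, F. Dörfler and M. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938, 2026.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar. Online linear quadratic control. *ICML*, 2018.
- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.
- M. Faradonbeh, A. Tewari and G. Michailidis. On adaptive linear-quadratic regulators. *Automatica*, 2020.
- E. Feinberg and U. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 2012.
- S. Hutchinson, N. Jiang and M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.
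- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 1996.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- T. Söderström, L. Ljung and I. Gustavsson. Identifiability conditions for linear multivariable systems operating under feedback. *IEEE Transactions on Automatic Control*, 1976.
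- J. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 2003.

## Appendix A. Preliminaries

### A.1 Concentration inequalities

We use two published bounds.

- **Laurent and Massart (2000).** Let $g_1,\dots,g_N$ be independent standard Gaussians, let $a_i\in[0,1]$, and let $y>0$. With probability at least $1-2e^{-y}$,
$$\Big|\sum_ia_i(g_i^2-1)\Big|\le2\sqrt{Ny}+2y.$$

- **Abbasi-Yadkori, Pál and Szepesvári (2011).** Let $g_t$ be conditionally standard Gaussian, let $y_t$ be predictable vectors, and put $V_b=I+\sum_{t\le b}y_ty_t^\top$. With probability at least $1-\delta$, for all $b$,
$$\Big\|V_b^{-1/2}\sum_{t\le b}g_ty_t\Big\|^2\le\log\det V_b+2\log(1/\delta).$$

*Proof of Lemma 6.* For item 1, apply the first bound to the variables $v^\top w_t$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^d$. Allow failure probability $\delta/(3b^2(b+1))$ for each pair $(a,b)$.

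For item 2, apply the second bound, starting from round $a$, with $g_t=v^\top w_t$ and $y_t=z_t$, for $v$ in the same net. Allow failure probability $\delta/(3a(a+1))$ for each $a$, and use $\log\det V_{a:b}\le n\log Z_b$. In both items, passing from the net to the sphere loses a constant factor.

For item 3, the first bound controls $\sum_t(w_t^\top P_\star w_t-J^\star)$, with failure probability $\delta/(6b(b+1))$ for each $b$. For the other term, write $w_t^\top P_\star\Theta_\star z_t=\vartheta\|P_\star\|g_ty_t$, where $g_t$ is conditionally standard Gaussian and the scalar $y_t\in[0,\|z_t\|]$ is predictable. Apply the second bound with failure probability $\delta/6$. ∎

### A.2 A technical lemma

Bounds of the following kind are due to Mania et al. (2019) and Simchowitz and Foster (2020). We include a short proof of the form we need.

**Lemma 14.** *If $\|\Theta-\Theta_\star\|\le\epsilon\le1/C$, then $\Theta$ is stabilizable and $\|K^\star(\Theta)-K_\star\|\le C\epsilon$.*

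*Proof.* Let $\Theta_1,\Theta_2$ have norms at most $2\vartheta$ and distance at most $\epsilon$. Suppose that $\Theta_1$ has optimal policy $K$ and cost-to-go matrix $P_1\preceq2\kappa^2I$. Then $\|K\|^2\le2\kappa^2$. With $L=\Theta_2\binom IK$, equation (1) gives
$$P_1-L^\top P_1L\succeq(1-C\epsilon)(Q+K^\top RK).$$
So $K$ is stable for $\Theta_2$, and the optimal cost-to-go matrix of $\Theta_2$ satisfies $P_2\preceq P_1/(1-C\epsilon)$.

Apply this first to $(\Theta_\star,\Theta)$ and then to $(\Theta,\Theta_\star)$. It follows that the two cost-to-go matrices differ by at most $C\epsilon$. The claim now follows from $K^\star(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$ and $R\succeq I$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 7

Let $w=\max_{t\le b}\|w_t\|$. Item 1 of Lemma 6 gives $w^2\le1+c_0d\log(2b/\delta)$.

By (S1), the norm of the state at a switch is at most half its norm when the outgoing policy was adopted, plus $\kappa'w/\gamma'$. It is therefore at most $2\kappa'w/\gamma'$ at every switch. Applying (S1) again gives $\|x_t\|\le3\kappa'^2w/\gamma'$ for all $t\le b+1$. This bounds $\|z_t\|$, and hence $\ell_b$.

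Let $\Sigma=\sum_{t=a}^bz_tz_t^\top$ and $S=\sum_{t=a}^bw_tz_t^\top$. Expanding $\sum_{t=a}^bx_{t+1}x_{t+1}^\top$ gives
$$\mathcal L(\Sigma)=x_ax_a^\top-x_{b+1}x_{b+1}^\top+S\Theta_\star^\top+\Theta_\star S^\top+\sum_{t=a}^bw_tw_t^\top.$$
Item 2 gives $\|S\|^2\le c_0n\ell_b(1+N\max_t\|z_t\|^2)$. Together with item 1, this shows $\|\mathcal L(\Sigma)-NI\|\le\xi\sqrt N$ for a polynomial $\xi$ as stated. Now apply (3). ∎

### B.2 Proof of Lemma 8

We show by induction that $\hat K_j$ is within $\eta$ of $K_0$ or of $K_\star$. This holds for $j=1$. Suppose it holds up to $j$. Then all policies of the first $j$ phases are within $3\eta$ of $K_0$ or $K_\star$. By (S2) they are $(2\kappa,\gamma/2)$-strongly stable, so Lemma 7 applies.

Phase $j$ ends at some round $b\le2mT_j$. The hypothesis on $N_j$ ensures that $N_j\ge4\xi^2$ and $\ell_b=O(\log(T_j/\delta))$.

The policies of phase $j$ are $\bar K+\eta D_i$, where $\bar K=\hat K_j-\eta D_1$. Lemma 7, the inequality $\mathcal E(K)\succeq\binom IK\binom IK^\top$, and (4) give
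$$V_{1:b}\succeq\frac{N_j}2\begin{pmatrix}I&0\\\bar K&I\end{pmatrix}\begin{pmatrix}mI&0\\0&\eta^2I\end{pmatrix}\begin{pmatrix}I&0\\\bar K&I\end{pmatrix}^{\!\top}\succeq\frac{N_j}CI.$$
By (5), $\|\hat\Theta-\Theta_\star\|^2\le Cn\log(T_j/\delta)/N_j$. Lemma 14 gives a bound of the same form on $\|\hat K_{j+1}-K_\star\|^2$. By the hypothesis on $N_j$, this bound is at most $\eta^2$, which completes the induction. ∎

### B.3 Proof of Lemma 9

*Parameters.* Let $\kappa'=\max\{2\kappa,\sqrt{2m\nu}\}$ and $\gamma'=\min\{\gamma/2,1/(4m\nu)\}$, and let $\xi$ be given by Lemma 7 at $b=T$. As long as that lemma applies, the right side of (5) is at most some $\beta=\mathrm{poly}$. With $C$ as in Lemma 8, set
$$\zeta=C\nu+3n,\qquad\chi=2\vartheta\sqrt{\nu\zeta\beta}+\zeta\beta.$$
For $T\ge\mathrm{poly}$, every $N_j$ exceeds $4\xi^2$, the dwell time of Lemma 7 and the threshold of Lemma 8. Also $2m\epsilon_j\le1/2$ for every $j$.

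*Invariant.* Let $V^{(j)}$ be the matrix $V_{1:b}$ at the end of phase $j$, counting the initial exploration as phase 0. We prove by induction that all policies played so far are $(\kappa',\gamma')$-strongly stable, that $\Sigma^\star\in\mathcal C_j$, and that
$$\Sigma\preceq\frac\zeta{N_j}V^{(j)}\qquad\text{for all }\Sigma\in\mathcal C_j. \tag{12}$$
Phase 0 is the first phase of Algorithm 1, so Lemma 8 gives the case $j=0$. Assume the invariant for $j-1$, and write $\epsilon=\epsilon_j$.

*The estimated constraint is accurate.* Suppose $0\preceq\Sigma\preceq\Sigma'$ for some $\Sigma'\in\mathcal C_{j-1}$. By (5) and (12), $\|(\hat\Theta-\Theta_\star)\Sigma^{1/2}\|^2\le\zeta\beta/N_{j-1}$. Also $\|\Theta_\star\Sigma^{1/2}\|\le\vartheta\sqrt\nu$. Therefore
$$\|\mathcal L_{\hat\Theta}(\Sigma)-\mathcal L(\Sigma)\|\le\epsilon. \tag{13}$$
In particular, $\Sigma^\star\in\mathcal R_j$.

*The optimum survives.* Let $\Sigma\in\mathcal R_j$. By (13), the matrix $Y=I-\mathcal L(\Sigma)/(1+2\epsilon)$ satisfies $0\preceq Y\preceq4\epsilon I$. The matrix
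$$\frac{\Sigma}{1+2\epsilon}+\mathcal E_{\Theta_\star,Y}(K_0)$$
lies in $\mathcal S(\Theta_\star,I)$ and is within $2\nu\epsilon+4\kappa^2\epsilon=\rho\epsilon$ of $\Sigma$. Hence $f^\star-\rho\epsilon\le\min_{\mathcal R_j}f\le f^\star$. It follows that $\Sigma^\star\in\mathcal C_j$ and $f(\bar\Sigma_j)\le f^\star+\rho\epsilon$.

*The pieces are stable for the true system.* Since $\hat W\succeq(1-\epsilon)I\succ0$, Theorem 3 applies in step 4. Let $\Sigma^{(i)}=\mathcal E_{\hat\Theta,\hat W}(K^{(i)})$. Then $0\preceq\Sigma^{(i)}/m\preceq\bar\Sigma_j$, so (13) gives
$$\|\mathcal L(\Sigma^{(i)})-I\|\le(m+1)\epsilon\le2m\epsilon\le\tfrac12.$$
Thus $K^{(i)}$ is stable for $\Theta_\star$, and (3) gives
$$(1-2m\epsilon)\,\mathcal E(K^{(i)})\preceq\Sigma^{(i)}\preceq(1+2m\epsilon)\,\mathcal E(K^{(i)}). \tag{14}$$
So $\operatorname{Tr}\mathcal E(K^{(i)})\le2m\nu$. This bounds both $\|K^{(i)}\|^2$ and the steady-state covariance of the state, and (S3) gives the claimed strong stability. Inequality (14) also gives $\|\mathcal E(K^{(i)})-\Sigma^{(i)}\|\le4m^2\nu\epsilon$. Averaging over $i$ proves the last claim of the lemma.

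*The new data cover $\mathcal C_j$.* First-order optimality in step 3 gives
$$(\bar\Sigma_j+I/T)^{-1}\bullet(\Sigma+I/T)\le n\qquad\text{for all }\Sigma\in\mathcal C_j,$$
and so $\Sigma\preceq n(\bar\Sigma_j+I/T)$. By Lemma 7 and (14),
$$V^{(j)}\succeq I+\frac{N_j}2\sum_i\mathcal E(K^{(i)})\succeq\frac{N_j}3\big(\bar\Sigma_j+I/T\big).$$
Since $\zeta\ge3n$, this proves (12) for $j$ and completes the induction. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Lemma 12

*The posterior.* Condition on the learner's seed and on its history up to and including $x_{\tau_j}$. The rows of $\Theta_\star$ are then independent Gaussians with precision matrix $V=V_{1:\tau_j-1}$.

Let $v$ be a unit vector determined by this information, and condition further on $\Theta_\star(I-vv^\top)$. The vector $\Theta_\star v$ is then Gaussian with covariance $(v^\top Vv)^{-1}I$. The policy $K_{\tau_j}$ is fixed under this conditioning.

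*Choice of the ball.* Let $B,P,L$ be the matrices in (1) for $\Theta_\circ$. Since $K_\circ\ne0$, we have $L\ne0$. Fix a unit vector $g$ with $g^\top PL\ne0$.

Let $v$ be a unit vector orthogonal to the graph of $K_\circ$, so that $v_u\ne0$. Differentiate (1) at $\Theta_\circ$ in the direction $gv^\top$. We have $\dot L=B\dot K$. The first equation gives $\dot P=L^\top\dot PL$, so $\dot P=0$. The second then gives
$$\dot K=-(R+B^\top PB)^{-1}v_u\,g^\top PL\ne0.$$
By compactness, for small enough $c_1$ the derivative of $K^\star$ at $\Theta_\circ$ in the direction $gv^\top$ has norm at least $2c_1$ for every $v\in\mathcal V$.

Choose $\mathcal B_\circ$ so small that, on it, $K^\star\ne0$, $\|K^\star-K_\circ\|\le c_1$, and these directional derivatives stay within $c_1$ of their values at $\Theta_\circ$. Then
$$\|K^\star(\Theta+sgv^\top)-K^\star(\Theta)\|\ge c_1|s| \tag{15}$$
whenever $v\in\mathcal V$ and both systems lie in $\mathcal B_\circ$.

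*Part (b).* Let $v$ be a measurably chosen minimizer in the definition of $\mu_j$. Condition as above, and also on the component of $\Theta_\star v$ orthogonal to $g$. The remaining coordinate $g^\top\Theta_\star v$ has density at most $\sqrt{\mu_j/(2\pi)}$. By (15), the event in question confines this coordinate to an interval of length $2\epsilon/(c_1\sqrt{\mu_j})$. Its probability is therefore at most $\epsilon/c_1$.

*Part (a).* Define $\omega(\epsilon)$ as the supremum of the Lebesgue measure of
$$\big\{h\in\mathbb R^d:\ \Theta+hv^\top\in\mathcal B_\circ,\ \ \|K^\star(\Theta+hv^\top)-K\|\le\epsilon\big\} \tag{16}$$
over all $\Theta\in\mathcal B_\circ$, unit vectors $v$ and matrices $K$.

For $\epsilon=0$ the set (16) is null. Indeed, by Lemma 11, near each of its points it lies in a level set of a nonconstant analytic function.

Suppose that $\omega(\epsilon)$ does not tend to $0$. Then there is a sequence $(\Theta,v,K,\epsilon)$, with $\epsilon\to0$, along which the measures stay bounded away from zero. All parameters are bounded, so we may assume that they converge. The sets (16) lie in a common ball, and their limit superior is contained in the null set of the limiting parameters. This contradicts the reverse Fatou lemma.

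Finally, let $j\le m$. Before round $\tau_j$, the learner has used at most $m-1$ policies. Choose a unit vector $v$ orthogonal to all their graphs. Then $v^\top Vv=1$, so the conditional density of $\Theta_\star v$ is at most $1$. The probability in (a) is therefore at most $\omega(\epsilon)$. ∎
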